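\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\varnoise}{\textbf{Variance}_{\text{noise}}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\up}{{\nearrow}}
\newcommand{\dn}{{\searrow}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Phase Diagram of the Final Ascent:\\
Model Width and Density under Label Noise for General Covariances and Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With noisy labels and a fixed $\ell_2$ penalty, the test loss can rise again at large width.
Xue, Whitecross and Mirzasoleiman traced this \emph{final ascent} to the noise-dependent
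variance, which they computed for isotropic data, linear features and $n/d=\infty$. They left its
behavior at finite $n/d$ unexplained. We determine the shape of this variance as a function of
width in the proportional limit, for every sample ratio, every positive penalty, every bounded
input covariance, and every Lipschitz activation with a nonzero linear component. Exactly three
shapes occur, separated by two explicit thresholds on the penalty. In particular, the curve never
has more than one peak, however many scales the spectrum contains. In the same generality, we find
the sharp noise threshold for the final ascent of the test loss, and we prove that the test loss
is either decreasing or U-shaped in the model density, with an exact threshold between the two
cases. For the isotropic linear model we also bound the number of turns of the test loss by two,
and give a necessary and sufficient condition for infinite width to be optimal.
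\end{abstract}

\section{Introduction}

Double descent \citep{belkin} suggests that an overparameterized model can be widened without
harm. \citet{xue} found that label noise can overturn this: beyond some width, the test loss
starts to grow. Their main theorem is a formula for $\varnoise$, the part of the test loss due to
label noise, in a two-layer linear network with isotropic inputs and $n/d=\infty$. Plots of that
formula increase with width. At finite $n/d$, however, their simulations produced both increasing
and unimodal curves, depending jointly on $n/d$ and the penalty $\lambda$. They asked for a theory
of this behavior.

The obstacle is not the lack of a formula. The limiting test loss is known well beyond their
setting, as the solution of implicit equations that involve the whole input spectrum. What has
been missing is the global shape of that solution at a fixed positive penalty. It is not clear in
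advance that a finite list of shapes exists, since a spectrum with many scales can produce many
peaks as a function of the \emph{sample size} \citep{mel}.

In this work we show that, as a function of \emph{width}, the list has three entries.
$\varnoise$ is unimodal for small $\lambda$, increasing for large $\lambda$, and
increasing-decreasing-increasing in between (Theorem~\ref{thm:main}). We also say exactly when
each phase is nonempty. The proof reduces the sign of the derivative to that of a quadratic in
$\lambda$, and controls the two roots of this quadratic by a differential inequality that holds
for all spectra (Lemma~\ref{lem:key}).

We then turn to the test loss, along both width (Theorems~\ref{thm:ascent} and~\ref{thm:iso}) and
density (Theorem~\ref{thm:density}). The main conclusions are as follows.
\begin{itemize}
\item The noise-dependent variance has at most one peak in width, for all covariances and
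activations in our class.
\item The final ascent has a sharp, explicit noise threshold. For linear features with $n\ge d$
the threshold is zero. For nonlinear features it is infinite once $n/d$ is large enough.
\item The test loss has a unique optimal density, and pruning helps exactly above a second
explicit noise threshold.
\end{itemize}

\section{Related Work}

\textbf{Asymptotic formulas.}
\citet{yang} computed the bias and variance of the noiseless linear model at $n/d=\infty$, and
\citet{xue} added the noise term. At finite $n/d$, the limiting risk of random feature regression
was obtained by \citet{mei} and \citet{adlam} for isotropic inputs, and by \citet{trip} and
\citet{mel} for general covariances. Expressions in terms of degrees of freedom appear in
\citet{bach}, \citet{simon} and \citet{atanasov}, and with non-asymptotic guarantees in
\citet{defilippis}. Our Proposition~\ref{prop:limit} is a version of these formulas and uses this
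parametrization. We claim no novelty for it.

\textbf{Shapes of learning curves.}
The closest results are those of \citet{lin}, \citet{trip} and \citet{mel}. \citet{lin} prove
monotonicity and unimodality of variance components for isotropic inputs and an orthogonal first
layer with $p\le d$, mainly at the optimal penalty. \citet{trip} prove that excess parameters do
not increase the error, and \citet{mel} find that anisotropy causes multiple descent in the sample
size but not in the width. To our knowledge, the width-wise monotonicity statements proved in the
last two papers concern the ridgeless limit. With a penalty tuned at each width, wider is better
\citep{nakkiran,simon}. None of these results locates the transitions at a fixed $\lambda>0$ that
are our subject. \citet{meng} obtain several peaks by mixing different activations in one layer,
which is outside our model.

\textbf{Density and regularization.}
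\citet{xue} showed that random masking at density $\alpha$ amounts to replacing $\lambda$ by
$\lambda/\alpha$, and observed a U-shape in $\alpha$ in plots. \citet[Proposition~5.2]{mei}
analyze the dependence on the penalty at infinite width for isotropic inputs. \citet{stephenson}
study when the cross-validation loss of ridge regression is quasiconvex. We prove quasiconvexity
of the limiting risk at every width and for every covariance.

\section{Theoretical Analysis of Width and Density}

\subsection{Setting}

The training inputs $\bm X=[\bm x_1,\dots,\bm x_n]$ are i.i.d.\ $\mathcal N(0,\bm\Sigma/d)$. The
labels are $y_i=\bm x_i^\top\bm\theta+\epsilon_i$, with $\bm\theta\sim\mathcal N(0,\bm I_d)$ and
$\epsilon_i\sim\mathcal N(0,\sigma^2)$. The first layer $\bm W\in\mathbb R^{p\times d}$ has
i.i.d.\ $\mathcal N(0,1/d)$ entries. The inputs, $\bm\theta$, the noise variables and $\bm W$ are
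independent. For an activation $\phi$ applied entrywise and a penalty $\lambda>0$, put
\[
\bm f(\bm x)=\tfrac1{\sqrt d}\,\phi(\sqrt d\,\bm W\bm x),\qquad
\hat{\bm\beta}=\argmin_{\bm\beta\in\mathbb R^p}\ \sum_{i=1}^n
\big(\bm f(\bm x_i)^\top\bm\beta-y_i\big)^2+\lambda\|\bm\beta\|^2 .
\]
For an independent test input $\bm x$, define
\[
\textbf{Risk}=\E\big(\bm f(\bm x)^\top\hat{\bm\beta}-\bm x^\top\bm\theta\big)^2,\qquad
\varnoise=\E\Var_{\bm\epsilon}\big(\bm f(\bm x)^\top\hat{\bm\beta}\big)
=\textbf{Risk}-\textbf{Risk}|_{\sigma=0}.
\]
We assume the following throughout.
\begin{itemize}
\item $d\to\infty$, with $n/d\to\psi\in(0,\infty)$ and $p/d\to\gamma\in(0,\infty)$.
\item $\Tr\bm\Sigma=d$, $\|\bm\Sigma\|$ is bounded, and the spectral distribution of $\bm\Sigma$
converges to a law $\mu$.
\item $\phi$ is Lipschitz and $\E[\xi\phi(\xi)]=1$ for $\xi\sim\mathcal N(0,1)$.
\end{itemize}
Any Lipschitz $\phi$ with $\E[\xi\phi(\xi)]\ne0$, such as ReLU or $\tanh$, is covered after
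rescaling $\phi$ and $\lambda$. Let $\eta=\Var\phi(\xi)-1\ge0$, which vanishes exactly for affine
$\phi$. The \emph{isotropic linear model} of \citet{xue} is the case $\bm\Sigma=\bm I$,
$\phi(t)=t$.

The covariance and the activation enter only through the increasing function
\[
Z(u)=\eta u+\int\frac{su}{1+su}\,d\mu(s),\qquad u>0 .
\]
Let $r=Z(\infty)$. Thus $r=\mu((0,\infty))\le1$ if $\eta=0$, and $r=\infty$ otherwise. We write
$u=u(z)$, $0<z<r$, for the inverse of $Z$. Primes denote derivatives in $z$. In the isotropic
linear model, $r=1$ and $u=z/(1-z)$.

\begin{proposition}[Known limit]\label{prop:limit}
Let $z$ be the unique solution in $(0,\min\{\psi,\gamma,r\})$ of
\begin{equation}\label{eq:fixed}
(\psi-z)(\gamma-z)=\lambda u(z),
\end{equation}
and set
\begin{equation}\label{eq:defs}
e=\psi-z,\quad b=\gamma-z,\quad a=\frac{u}{u'},\quad w=\frac b{a+b},\quad
g=z-aw,\quad \rho=\frac{(1-w)z+wa}{u}-\eta .
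\end{equation}
Then $\varnoise\to\sigma^2V$ and $\textup{\textbf{Risk}}\to R$, where
\[
V=\frac g{\psi-g},\qquad R=\frac{\psi\rho+\sigma^2g}{\psi-g}.
\]
\end{proposition}

Appendix~\ref{app:limit} gives a proof under our assumptions. It also checks that
Theorem~3.1 of \citet{xue} is recovered in the isotropic linear model as $\psi\to\infty$.

We describe shapes by arrows. For example, a function has shape $\up\dn$ if it strictly increases
up to an interior point and strictly decreases after it. The risk has a \emph{final ascent}
(\emph{final descent}) if $R$ is strictly increasing (decreasing) for all large $\gamma$.

\subsection{Effect of Width: Three Phases of the Variance}

For $\psi<r$, define
\begin{equation}\label{eq:thresholds}
\lambda_1=\frac1{u''(\psi)},\qquad
\lambda_2=\max_z\ \frac{1-eu'/u+\sqrt{(1-eu'/u)^2-4e^2u''/u}}{2u''},
\end{equation}
where $e=\psi-z$ and the maximum is over those $z\in(0,\psi]$ with $1-eu'/u\ge2e\sqrt{u''/u}$.
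Taking $z=\psi$ shows that $\lambda_2\ge\lambda_1$.

\begin{theorem}\label{thm:main}
If $\psi\ge r$, then $V$ is strictly increasing in $\gamma$ for every $\lambda>0$. If $\psi<r$,
then $0<\lambda_1\le\lambda_2<\infty$, and the shape of $\gamma\mapsto V$ on $(0,\infty)$ is
\[
\begin{cases}
\up\dn & \text{if }\lambda\le\lambda_1\text{ and }\lambda<\lambda_2,\\
\up\dn\up & \text{if }\lambda_1<\lambda<\lambda_2,\\
\up & \text{if }\lambda\ge\lambda_2 .
\end{cases}
\]
Moreover, $\lambda_1<\lambda_2$ if and only if $uu'''>u'u''$ at $z=\psi$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We draw two consequences for the isotropic linear model.

\textbf{The Observed Shapes Are Explained.}
For $\psi<1$ we have $\lambda_1=(1-\psi)^3/2$. The constraint in \eqref{eq:thresholds} forces
$e\le z(1-z)$, that is, $(1-z)^2\le1-\psi$. The maximized expression is at most $1/u''$, so
$\lambda_2\le(1-\psi)^{3/2}/2$. These two facts give Table~\ref{tab}. All ten entries agree with
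the simulations in Table~1 of \citet{xue}.

\begin{table}[ht]
\centering
\caption{Shape of $\varnoise$ in the isotropic linear model, from Theorem~\ref{thm:main}.}
\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
$n/d$ & $0.2$ & $0.5$ & $1,\ 2,\ 4$\\
Thresholds & $\lambda_1=\lambda_2=0.256$ & $\lambda_1=0.0625$, $\lambda_2<0.18$ & none\\
\midrule
$\lambda=0.01$ & $\up\dn$ & $\up\dn$ & $\up$\\
$\lambda=0.2$ & $\up\dn$ & $\up$ & $\up$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{A Third Phase Opens at $n/d=1/3$.}
Here $uu'''-u'u''=(6z-2)/(1-z)^5$. So the shape $\up\dn\up$ occurs for some $\lambda$ exactly when
$1/3<\psi<1$. The grid of \citet{xue} does not meet this phase.

\subsection{From Variance to Test Loss: the Threshold for the Final Ascent}

A final rise of $V$ need not lift the test loss, since the rest of the loss also varies with
width. The next theorem says how much noise is needed.

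\begin{theorem}\label{thm:ascent}
Define
\[
\sigma_*^2=\begin{cases}
0 & \text{if }\psi\ge r,\\[2pt]
\eta+\dfrac{\psi}{u(\psi)}\cdot\dfrac{\lambda_1}{\lambda-\lambda_1}
 & \text{if }\psi<r\text{ and }\lambda>\lambda_1,\\[8pt]
\infty & \text{if }\psi<r\text{ and }\lambda\le\lambda_1 .
\end{cases}
\]
The risk has a final ascent if $\sigma^2>\sigma_*^2$, and a final descent if
$\sigma^2<\sigma_*^2$.
\end{theorem}

The proof is in Appendix~\ref{app:ascent}.

\textbf{Regularization Lowers the Threshold, Down to a Floor.}
For $\psi<r$, the threshold decreases from $\infty$ to $\eta$ as $\lambda$ grows. This proves that
a stronger penalty favors the final ascent. It also shows that no penalty produces one when
$\eta>0$ and $\sigma^2\le\eta$.

\textbf{The Role of Sample Size Depends on the Activation.}
With linear features and $n\ge d$, any positive noise level gives a final ascent, although it may
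be too small to see in a plot. Now let $\eta>0$ and $\psi>1$. We have $\partial_uZ\ge\eta$,
$-\partial_u^2Z\le2/u^2$ and $\eta\,u(\psi)\ge\psi-1$. Hence
$\lambda_1=(\partial_uZ)^3/(-\partial_u^2Z)\ge\eta(\psi-1)^2/2$. So with nonlinear features there
is no final ascent at any noise level once $\psi\ge1+\sqrt{2\lambda/\eta}$.

In the isotropic linear model we can describe the entire loss curve.

\begin{theorem}\label{thm:iso}
Consider the isotropic linear model with $\sigma>0$.
\begin{enumerate}
\item[(a)] The shape of $\gamma\mapsto R$ is one of $\up$, $\dn$, $\up\dn$, $\dn\up$, $\up\dn\up$.
The curve starts upward if $\sigma^2>\psi-1+2\lambda$, and downward if
$\sigma^2<\psi-1+2\lambda$.
\item[(b)] Infinite width is optimal, meaning $\lim_{\gamma\to\infty}R=\inf_\gamma R$, if and only
if
\[
\psi<1,\qquad \sigma^2\le1-\psi,\qquad 2\lambda\sigma^2\le(1-\psi)^3(1-\psi+\sigma^2).
\]
\end{enumerate}
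\end{theorem}

\textbf{The Linear Model Has Limits.}
By (a), the pattern $\dn\up\dn\up$ that \citet{xue} measure in trained networks never appears in
the limiting risk of the isotropic linear model. An arbitrarily weak nonlinearity already allows
more turns. Thus (a), unlike Theorem~\ref{thm:main}, does not extend to all activations.

\begin{proposition}\label{prop:two}
Let $\bm\Sigma=\bm I$, $\psi=2$, $\lambda=1/4$ and $\phi(t)=t+c|t|$. There is a $\sigma>0$ such
that, for all small $c>0$, the curve $\gamma\mapsto R$ has at least two local maxima.
\end{proposition}

Both statements are proved in Appendix~\ref{app:iso}.

\subsection{Effect of Density: a Unique Optimum}

To model density, \citet{xue} replace $\bm\beta$ by a trained $q\times p$ layer with an i.i.d.\
Bernoulli$(\alpha)$ mask $\bm M$, followed by a fixed readout
$\bm c\sim\mathcal N(0,\bm I_q/q)$. With $\bm F=[\bm f(\bm x_1),\dots,\bm f(\bm x_n)]$, the ridge
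predictor is then
\[
\bm f(\bm x)^\top\bm D\bm F(\bm F^\top\bm D\bm F+\lambda\bm I)^{-1}\bm y,\qquad
\bm D=\operatorname{diag}\Big(\sum\nolimits_ic_i^2M_{ij}\Big)_{j\le p}.
\]
Letting $q\to\infty$ first gives $\bm D\to\alpha\bm I$, which replaces $\lambda$ by
$\lambda/\alpha$. This is the argument of their Theorem~3.2, and it does not use the form of
$\bm f$. The limiting risk at density $\alpha$ is therefore $R$ evaluated at the penalty
$\lambda/\alpha$.

In the notation of \eqref{eq:defs}, define
\[
A=\frac{uu''}{u'^2},\qquad J=\frac u\gamma\Big(b+\frac{2a}{Aw}\Big),\qquad
S(\lambda)=\frac{\psi-g}{J}-\rho .
\]
The function $S$ does not depend on $\sigma$.

\begin{theorem}\label{thm:density}
Fix $\psi$ and $\gamma$. The function $S$ is strictly increasing and tends to $\infty$ as
$\lambda\to\infty$, and $\partial_\lambda R$ has the sign of $S(\lambda)-\sigma^2$. Consequently,
the risk as a function of the density $\alpha\in(0,1]$ has shape $\dn$ if
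$\sigma^2\le S(\lambda)$. If $\sigma^2>S(\lambda)$, it has shape $\dn\up$, with its minimum at
$\alpha=\lambda/S^{-1}(\sigma^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:density}.

\textbf{Noisier Labels Call for Sparser Models.}
At every width, the optimal density is unique. It equals $1$ up to the noise level $S(\lambda)$,
and strictly decreases to $0$ as the noise grows beyond that level.

\section{Conclusion and Discussion}

We have given the complete phase diagram of the noise-dependent variance in width, the sharp noise
threshold for the final ascent, and the shape of the test loss in density. All three hold for
general covariances and activations.

The results describe limiting curves. Every strict comparison among finitely many widths or
densities therefore holds for large $d$, but we do not claim monotonicity at a fixed $d$. As in
\citet{xue}, the penalty and the scale of each feature are held fixed as $p$ grows. Dividing the
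kernel by $p$, as several of the cited papers do, corresponds to $\lambda\propto\gamma$ and gives
different width-wise curves. Finally, we leave open the largest possible number of peaks of the
full test loss outside the isotropic linear model. By Proposition~\ref{prop:two} it is at least
two.

\begin{thebibliography}{99}
\bibitem[Adlam and Pennington(2020a)]{adlam} B.~Adlam and J.~Pennington. Understanding double
descent requires a fine-grained bias-variance decomposition. \emph{NeurIPS}, 2020.
\bibitem[Adlam and Pennington(2020b)]{adlamntk} B.~Adlam and J.~Pennington. The neural tangent
kernel in high dimensions: Triple descent and a multi-scale theory of generalization.
\emph{ICML}, 2020.
\bibitem[Atanasov et~al.(2024)]{atanasov} A.~Atanasov, J.~A. Zavatone-Veth, and C.~Pehlevan.
Scaling and renormalization in high-dimensional regression. arXiv:2405.00592, 2024.
\bibitem[Bach(2023)]{bach} F.~Bach. High-dimensional analysis of double descent for linear
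regression with random projections. arXiv:2303.01372, 2023.
\bibitem[Bai and Zhou(2008)]{baizhou} Z.~Bai and W.~Zhou. Large sample covariance matrices without
independence structures in columns. \emph{Statistica Sinica}, 18:425--442, 2008.
\bibitem[Belkin et~al.(2019)]{belkin} M.~Belkin, D.~Hsu, S.~Ma, and S.~Mandal. Reconciling modern
machine-learning practice and the classical bias--variance trade-off. \emph{PNAS}, 116, 2019.
\bibitem[Defilippis et~al.(2024)]{defilippis} L.~Defilippis, B.~Loureiro, and T.~Misiakiewicz.
Dimension-free deterministic equivalents and scaling laws for random feature regression.
arXiv:2405.15699, 2024.
\bibitem[El~Karoui(2010)]{elkaroui} N.~El~Karoui. The spectrum of kernel random matrices.
\emph{Annals of Statistics}, 38, 2010.
\bibitem[Lin and Dobriban(2021)]{lin} L.~Lin and E.~Dobriban. What causes the test error? Going
beyond bias-variance via ANOVA. \emph{JMLR}, 22, 2021.
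\bibitem[Louart et~al.(2018)]{louart} C.~Louart, Z.~Liao, and R.~Couillet. A random matrix
approach to neural networks. \emph{Annals of Applied Probability}, 28, 2018.
\bibitem[Mei and Montanari(2022)]{mei} S.~Mei and A.~Montanari. The generalization error of random
features regression: Precise asymptotics and the double descent curve. \emph{Communications on
Pure and Applied Mathematics}, 75, 2022. arXiv:1908.05355.
\bibitem[Mel and Pennington(2022)]{mel} G.~C. Mel and J.~Pennington. Anisotropic random feature
regression in high dimensions. \emph{ICLR}, 2022.
\bibitem[Meng et~al.(2024)]{meng} X.~Meng, J.~Yao, and Y.~Cao. Multiple descent in the multiple
random feature model. \emph{JMLR}, 25, 2024.
\bibitem[Nakkiran et~al.(2021)]{nakkiran} P.~Nakkiran, P.~Venkat, S.~Kakade, and T.~Ma. Optimal
regularization can mitigate double descent. \emph{ICLR}, 2021.
\bibitem[Simon et~al.(2024)]{simon} J.~B. Simon, D.~Karkada, N.~Ghosh, and M.~Belkin. More is
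better in modern machine learning: when infinite overparameterization is optimal and overfitting
is obligatory. \emph{ICLR}, 2024.
\bibitem[Stephenson et~al.(2021)]{stephenson} W.~T. Stephenson, Z.~Frangella, M.~Udell, and
T.~Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression.
arXiv:2107.09194, 2021.
\bibitem[Tripuraneni et~al.(2021)]{trip} N.~Tripuraneni, B.~Adlam, and J.~Pennington. Covariate
shift in high-dimensional random feature regression. arXiv:2111.08234, 2021.
\bibitem[Xue et~al.(2024)]{xue} Y.~Xue, K.~Whitecross, and B.~Mirzasoleiman. Investigating the
impact of model width and density on generalization in presence of label noise. \emph{UAI}, 2024.
arXiv:2208.08003.
\bibitem[Yang et~al.(2020)]{yang} Z.~Yang, Y.~Yu, C.~You, J.~Steinhardt, and Y.~Ma. Rethinking
bias-variance trade-off for generalization of neural networks. \emph{ICML}, 2020.
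\end{thebibliography}

\appendix
\section{Proofs of the Theoretical Results}

\textbf{Notation.} We write $\tr{\bm M}=\frac1d\Tr\bm M$ for a square matrix of any size. For a
sequence of positive semidefinite matrices, we write
$D_{\bm M}(\zeta)=\lim\tr{\bm M(\bm M+\zeta\bm I)^{-1}}$. We use the standard fact that
$\|\bm X\|$ and $\|\bm W\|$ have bounded moments of all orders, and are bounded by a constant with
probability tending to one.

\subsection{Derivation of the Limit in Proposition~\ref{prop:limit}}\label{app:limit}

The ingredients are standard: linearization of a kernel matrix \citep{elkaroui}, concentration of
quadratic forms in random features \citep{louart}, and the link between the risk and
cross-validation \citep{adlamntk}. We use the following Marchenko--Pastur theorem, with its
equation evaluated on the negative real axis.

\begin{lemma}[{\citealp[Theorem~1.1]{baizhou}}]\label{lem:mp}
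Let $\bm v_1,\dots,\bm v_N\in\mathbb R^k$ be i.i.d., where $N/d\to c\in(0,\infty)$ and $k/d$ has a
limit in $(0,\infty)$. Suppose that $\bm T=\E\bm v_1\bm v_1^\top$ has bounded norm and a limiting
spectral distribution. Suppose also that $\Var(\bm v_1^\top\bm M\bm v_1)=o(d^2)$ for all
deterministic $\bm M$ of bounded norm. Then $\bm S=\frac1d\sum_i\bm v_i\bm v_i^\top$ almost surely
has a deterministic limiting spectral distribution, and for every $\zeta>0$,
\[
D_{\bm S}(\zeta)<c,\qquad D_{\bm S}(\zeta)=D_{\bm T}\Big(\frac{\zeta}{c-D_{\bm S}(\zeta)}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:lin}
Assume $\E\phi(\xi)=0$. Let $\bm U\in\mathbb R^{k\times d}$ be deterministic, with rows $\bm U_j$.
Suppose that $k/d$, $\|\bm U\|$ and $\sum_j(\|\bm U_j\|-1)^2$ are at most $C$, and that all entries
of $\bm U\bm U^\top-\bm I$ are at most $d^{-1/4}$ in absolute value. Let $\bm v=\phi(\bm U\bm\xi)$
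with $\bm\xi\sim\mathcal N(0,\bm I_d)$, and let $\bm T=\E\bm v\bm v^\top$. Then, uniformly in
$\bm U$,
\[
\|\bm T\|=O(1),\qquad \Var(\bm v^\top\bm M\bm v)=O(d\|\bm M\|^2),\qquad
\|\bm T-\bm U\bm U^\top-\eta\bm I\|_F^2=o(d).
\]
\end{lemma}

\begin{proof}
We have $|\E v_j|\le\mathrm{Lip}(\phi)\,\big|\|\bm U_j\|-1\big|$, so $\|\E\bm v\|=O(1)$. The map
$\bm\xi\mapsto\bm v$ is $O(1)$-Lipschitz. The Gaussian Poincar\'e inequality therefore gives
$\|\mathrm{Cov}(\bm v)\|=O(1)$ and $\Var(\bm v^\top\bm M\bm v)=O(\|\bm M\|^2\,\E\|\bm v\|^2)$. This
proves the first two claims.

Let $\bar{\bm U}$ be $\bm U$ with its rows normalized, and define $\bar{\bm v}$ and $\bar{\bm T}$
accordingly. Then $\|\bar{\bm T}\|$, $\|\bm U-\bar{\bm U}\|_F$ and $\E\|\bm v-\bar{\bm v}\|^2$ are
$O(1)$. By Cauchy--Schwarz in each row,
$\|\E(\bm v-\bar{\bm v})\bm v^\top\|_F^2\le\|\bm T\|\,\E\|\bm v-\bar{\bm v}\|^2$, and likewise with
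$\bar{\bm v}^\top$ and $\bar{\bm T}$. Hence $\|\bm T-\bar{\bm T}\|_F=O(1)$, and we may assume that
the rows have unit norm.

Let $\bm P=\bm U\bm U^\top$, and let $c_m$ be the normalized Hermite coefficients of $\phi$. Then
$T_{jl}=\sum_{m\ge1}c_m^2P_{jl}^m$, with $c_1=1$ and $\sum_{m\ge2}c_m^2=\eta$. So
$\bm T-\bm P-\eta\bm I$ has zero diagonal, and its squared Frobenius norm is at most
$\eta^2\sum_{j\ne l}P_{jl}^4=O(d^{-1/2})\|\bm P\|_F^2=o(d)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
On the stated interval, $(\psi-z)(\gamma-z)/u(z)$ decreases strictly from $\infty$ to $0$. So $z$
is unique, and it is smooth in $\lambda$. Put $\bm G=(\bm F^\top\bm F+\lambda\bm I)^{-1}$ and
$\bm Q=(\bm F\bm F^\top+\lambda\bm I)^{-1}$. We first show that
\begin{equation}\label{eq:traces}
\frac1n\sum_i\E\Big|G_{ii}-\frac{\tau_1}\psi\Big|\to0,\qquad
\E\tr{\bm X^\top\bm X\bm G}\to\tau_2,\qquad\text{where }
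\tau_1=\frac e\lambda,\quad \tau_2=\frac zb-\eta\tau_1 .
\end{equation}
Adding a constant to $\phi$ changes $\bm G$ by a matrix of rank at most $2$ and norm at most
$1/\lambda$. This does not affect \eqref{eq:traces}, so in Steps 1 and 2 we assume
$\E\phi(\xi)=0$.

Given $\bm W$, the columns of $\sqrt d\,\bm F$ are i.i.d.\ vectors as in Lemma~\ref{lem:lin}, with
$\bm U=\bm W\bm\Sigma^{1/2}$. Call their second moment matrix $\bm T$. Given $\bm X$, the rows are
i.i.d.\ of the same form, with $\bm X^\top$ in place of $\bm U$. Call their second moment matrix
$\tilde{\bm T}$. Both $\bm U$ and $\bm X^\top$ have i.i.d.\ $\mathcal N(0,\bm\Sigma/d)$ rows. By
Chebyshev's and Bernstein's inequalities, they satisfy the hypotheses of Lemma~\ref{lem:lin} with
probability tending to one.

\emph{Step 1: the fixed point.}
Lemma~\ref{lem:mp} applies to $\bm U^\top\bm U$, with $c=\gamma$ and second moment matrix
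$\bm\Sigma$. By Lemma~\ref{lem:lin} and the Hoffman--Wielandt inequality, $\bm T$ has the same
limiting spectrum as $\bm U\bm U^\top+\eta\bm I$. Apply Lemma~\ref{lem:mp} again, conditionally on
$\bm W$, along subsequences on which its hypotheses hold almost surely. We obtain a deterministic
limit in probability $\hat z=D_{\bm F\bm F^\top}(\lambda)<\psi$. It satisfies
$\hat z=D_{\bm T}(\zeta)$ with $\zeta=\lambda/(\psi-\hat z)$.

Let $\hat u=\lim\tr{(\bm U\bm U^\top+(\eta+\zeta)\bm I)^{-1}}>0$. Then
\[
\hat z=\gamma-\zeta\hat u,\qquad
D_{\bm U^\top\bm U}(\eta+\zeta)=\gamma-(\eta+\zeta)\hat u=\hat z-\eta\hat u .
\]
By Lemma~\ref{lem:mp}, the second quantity equals $D_{\bm\Sigma}(1/\hat u)$. Thus
$\hat z=Z(\hat u)$ and $(\psi-\hat z)(\gamma-\hat z)=\lambda\hat u$, so $\hat z=z$. In particular,
$\lambda\tr{\bm G}\to e$ and $\lambda\tr{\bm Q}\to b$ in probability.

\emph{Step 2: diagonal entries.}
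Let $\bm f_i$ be the $i$th column of $\bm F$. The Schur complement formula, Lemma~\ref{lem:lin}
and a rank-one perturbation give
\[
\frac1{\lambda G_{ii}}
=1+\bm f_i^\top(\bm F\bm F^\top-\bm f_i\bm f_i^\top+\lambda\bm I)^{-1}\bm f_i
=1+\tr{\bm T\bm Q}+o_P(1).
\]
The $G_{ii}$ are bounded and exchangeable, so
$\E|G_{11}-\frac1n\Tr\bm G|\le\E|G_{11}-G_{22}|\to0$. With Step 1, this is the first part of
\eqref{eq:traces}. The same argument for the rows gives
$1+\tr{\tilde{\bm T}\bm G}\to\gamma/b$, that is, $\tr{\tilde{\bm T}\bm G}\to z/b$ in probability.
By Lemma~\ref{lem:lin} we may replace $\tilde{\bm T}$ by $\bm X^\top\bm X+\eta\bm I$. Uniform
integrability gives the second part.

\emph{Step 3: leaving one example out.}
The functions $\E\tr{\bm G}$ and $\E\tr{\bm X^\top\bm X\bm G}$ are convex in $\lambda$ and have
differentiable limits. Their derivatives therefore converge:
\[
\E\tr{\bm G^2}\to-\partial_\lambda\tau_1,\qquad
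\E\tr{\bm X^\top\bm X\bm G^2}\to-\partial_\lambda\tau_2 .
\]
The model trained without the first example has residual $(\bm G\bm y)_1/G_{11}$ on that example.
Hence the risk with $n-1$ examples, plus $\sigma^2$, equals
\[
\E\,\frac{\big(\bm G(\bm X^\top\bm X+\sigma^2\bm I)\bm G\big)_{11}}{G_{11}^2}
\ \longrightarrow\ -\psi\,\frac{\partial_\lambda\tau_2+\sigma^2\partial_\lambda\tau_1}{\tau_1^2}.
\]
The limit follows from \eqref{eq:traces} and exchangeability. Uniform integrability holds because
the numerator is at most $(\|\bm X\|^2+\sigma^2)/\lambda^2$ and
$G_{11}^{-1}\le\lambda+\|\bm f_1\|^2$. Replacing $n$ by $n+1$ does not change the limit.

Let $\Delta=ab+ae+be=(a+b)(\psi-g)>0$. Differentiating \eqref{eq:fixed} and using
$\lambda u'=eb/a$ gives $\lambda\,\partial_\lambda z=-abe/\Delta$. Therefore
\[
-\frac{\partial_\lambda\tau_1}{\tau_1^2}=\frac{a+b}\Delta=\frac1{\psi-g},\qquad
-\frac{\partial_\lambda(z/b)}{\tau_1^2}=\frac{\gamma a}{u\Delta}=\frac{\rho+\eta}{\psi-g},
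\]
where the last equality uses $\gamma(1-w)=(1-w)z+wa$. Thus
$\textbf{Risk}+\sigma^2\to\psi(\sigma^2+\rho)/(\psi-g)$. This gives $R$, and subtracting the case
$\sigma=0$ gives $V$.
\end{proof}

\textbf{The limit $\psi\to\infty$.}
In the isotropic linear model, take $\lambda=\psi\lambda_0$ and $\sigma^2=\psi\kappa$. In the
limit, \eqref{eq:fixed} becomes $(1-z)(\gamma-z)=\lambda_0z$. So
$z=(\gamma+\lambda_0+1-\Phi)/2$, where $\Phi^2=(\gamma+\lambda_0+1)^2-4\gamma$, and
$aw=\lambda_0z/\Phi$. Hence
\[
\sigma^2V\to\kappa z\Big(1-\frac{\lambda_0}\Phi\Big)
=\frac\kappa2\Big(\gamma+2\lambda_0+1-\frac{\Phi^2+\lambda_0(\gamma+\lambda_0+1)}\Phi\Big),
\]
which is the formula of \citet[Theorem~3.1]{xue}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\psi$ and $\lambda$. By \eqref{eq:fixed}, $\gamma=z+\lambda u/e$. This map has a positive
derivative and sends $(0,\min\{\psi,r\})$ onto $(0,\infty)$, so we may use $z$ in place of
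$\gamma$. Also, $V$ is an increasing function of $g$. Since $b=\lambda u/e$, we have
$w=\lambda u'/(\lambda u'+e)$ and $g=z-\lambda u/(\lambda u'+e)$. Differentiating,
\begin{equation}\label{eq:H}
g'=\frac{\lambda u}{(\lambda u'+e)^2}\,H,\qquad
H(z,\lambda)=\frac{e^2}{\lambda u}+\frac{eu'}u+\lambda u''-1 .
\end{equation}
It remains to find the sign of $H$. The first lemma collects what we need to know about the
spectrum. Recall that $a=u/u'$ and $A=uu''/u'^2=a^2u''/u$.

\begin{lemma}\label{lem:moments}
At every $z\in(0,r)$ we have $0<A<2$, and there is a number $\delta\le A/2$ such that
\[
\frac{a^3u'''}u=3A\delta,\qquad \frac{a^4u''''}u\ge A(15\delta^2-3).
\]
\end{lemma}

\begin{proof}
Put $t=su/(1+su)\in[0,1)$. Then
\[
a=u\,\partial_uZ=\eta u+\int t(1-t)\,d\mu,\qquad
u^k\partial_u^kZ=(-1)^{k-1}k!\int t^k(1-t)\,d\mu\quad(k\ge2).
\]
Consider the probability measure on $[0,1)$ obtained by weighting the law of $t$ by $t(1-t)/a$
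and adding an atom of mass $\eta u/a$ at $0$. Let $m_k$ be its moments. Since $\mu$ has mean $1$,
we have $0<m_1<1$. As $h\to0$,
\[
x:=\frac{Z(u(1+h))-z}a=h-m_1h^2+m_2h^3-m_3h^4+O(h^5).
\]
Inverting this series gives
\[
h=x+m_1x^2+(2m_1^2-m_2)x^3+(5m_1^3-5m_1m_2+m_3)x^4+O(x^5).
\]
The coefficient of $x^k$ is $a^ku^{(k)}/(k!\,u)$. In particular, $A=2m_1$.

Let $\vartheta=m_2/m_1$ and $\delta=A-\vartheta$. Then $m_1\le\vartheta\le1$, so $\delta\le A/2$.
Also $a^3u'''/u=12m_1^2-6m_2=3A\delta$. By Cauchy--Schwarz, $m_3\ge m_1\vartheta^2$. Hence
\[
\frac{a^4u''''}u\ge A(15A^2-30A\vartheta+12\vartheta^2)=A(15\delta^2-3\vartheta^2)
\ge A(15\delta^2-3).\qedhere
\]
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:key}
Let $0<z\le\psi<r$ and $\lambda>0$. If $H\le0$ and $H'\ge0$ at $(z,\lambda)$, then
$\partial_\lambda H>0$ and $H''>0$ there.
\end{lemma}

\begin{proof}
Put
\begin{equation}\label{eq:scaled}
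\nu=\frac ea\ge0,\qquad L=\frac{\lambda u}{a^2}>0,\qquad \ell=\lambda u''=LA>0 .
\end{equation}
By Lemma~\ref{lem:moments}, $(u'/u)'=(A-1)/a^2$ and $(u'/u)''=(3A\delta-3A+2)/a^3$. Also
$(1/u)'=-1/(au)$ and $(1/u)''=(2-A)/(a^2u)$. Differentiating \eqref{eq:H} with $e'=-1$, we get
\begin{align}
H&=\frac{\nu^2}L+\nu+\ell-1,\label{eq:H0}\\
aH'&=-\frac{2\nu+\nu^2}L-1+\nu(A-1)+3\ell\delta,\label{eq:H1}\\
a^2H''&\ge\frac{2+4\nu+\nu^2(2-A)}L-2(A-1)+\nu(3A\delta-3A+2)+\ell(15\delta^2-3).\label{eq:H2}
\end{align}
Since $H\le0$, \eqref{eq:H0} gives $\ell+\nu^2/L\le1$. In particular $\ell\le1$, that is,
$A\le1/L$. Since $H'\ge0$, \eqref{eq:H1} gives
\begin{equation}\label{eq:ld}
3\ell\delta\ge1+\frac{\nu^2}L+\nu\Big(1+\frac2L-A\Big)\ge1+\frac{\nu^2}L .
\end{equation}
As $\delta<1$, it follows that $3\ell>1+\nu^2/L\ge\ell+2\nu^2/L$. Therefore
$\lambda\,\partial_\lambda H=\ell-\nu^2/L>0$.

Next, regroup the right side of \eqref{eq:H2} as
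\[
2\Big(\frac1L-A\Big)+\nu\Big(\frac4L-3A\Big)+\frac{\nu^2(2-A)}L+\nu(3A\delta+2)
+\big(2+15\ell\delta^2-3\ell\big).
\]
The first four terms are nonnegative, because $A\le1/L$, $A<2$, and $\delta>0$ by \eqref{eq:ld}.
By \eqref{eq:ld} again, $15\ell\delta^2\ge5/(3\ell)$. Since $\ell\le1$, the last term is at least
$2+\frac53-3>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\psi\ge r$, then $\eta=0$ and
\begin{equation}\label{eq:ae}
a=\int t(1-t)\,d\mu<\int_{s>0}(1-t)\,d\mu=r-z\le e .
\end{equation}
So $eu'/u>1$, and $H>0$ everywhere.

Now let $\psi<r$. We describe the region $\{H<0\}$ through its sections at fixed $z$.

\emph{Step 1: which sections are nonempty.}
Let
\[
M(z)=\inf_{\lambda>0}H(z,\lambda)=\frac{eu'}u-1+2e\sqrt{u''/u}.
\]
For $z<\psi$, the infimum is attained at $\lambda^\circ(z)=e/\sqrt{uu''}$, where
$\partial_\lambda H=0$. Thus $M'(z)=H'(z,\lambda^\circ(z))$. By Lemma~\ref{lem:key}, this
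derivative is negative whenever $M(z)\le0$. Since $M(0+)=\infty$ and $M(\psi)=-1$, the function
$M$ has exactly one zero $z_0\in(0,\psi)$, and it is negative exactly on $(z_0,\psi]$.

For $z\le z_0$ we therefore have $H\ge0$. For $z\in(z_0,\psi]$, the quadratic
$\lambda\mapsto\lambda H$ has two simple roots $0\le\lambda_-(z)<\lambda_+(z)$, and $H<0$ exactly
between them. The roots are smooth in $z$, and both tend to $\lambda^\circ(z_0)$ as
$z\downarrow z_0$. Moreover, $\lambda_-(\psi)=0$, $\lambda_+(\psi)=\lambda_1$, and
$\lambda_2=\max_{[z_0,\psi]}\lambda_+<\infty$.

\emph{Step 2: the lower root decreases.}
Let $z\in(z_0,\psi)$. At $(z,\lambda_-(z))$ we have $H=0$ and $\partial_\lambda H<0$.
Lemma~\ref{lem:key} forces $H'<0$. Hence $\lambda_-'=-H'/\partial_\lambda H<0$.

\emph{Step 3: the upper root turns at most once.}
At $(z,\lambda_+(z))$ we have $\partial_\lambda H>0$, so $\lambda_+'$ has the sign of $-H'$. It is
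positive near $z_0$, since $H'(z_0,\lambda^\circ(z_0))<0$. At any critical point of $\lambda_+$ in
$(z_0,\psi]$ we have $H=H'=0$, and Lemma~\ref{lem:key} gives
$\lambda_+''=-H''/\partial_\lambda H<0$. So $\lambda_+'$ has at most one zero in $(z_0,\psi]$, and
there are two cases.
\begin{itemize}
\item If $\lambda_+'(\psi)\ge0$, then $\lambda_+$ is strictly increasing, and
$\lambda_2=\lambda_1$.
\item If $\lambda_+'(\psi)<0$, then $\lambda_+$ strictly increases to $\lambda_2$ and then strictly
decreases to $\lambda_1<\lambda_2$.
\end{itemize}
Since $H'(\psi,\lambda_1)=u'''/u''-u'/u$, the second case holds exactly when $uu'''>u'u''$ at
$z=\psi$.

\emph{Step 4: the shapes.}
For fixed $\lambda$, the set of $z\in(0,\psi)$ where $g'<0$ is
\[
I_\lambda=\{z\in(z_0,\psi):\lambda_-(z)<\lambda\}\cap\{z\in(z_0,\psi):\lambda_+(z)>\lambda\}.
\]
By Step 2, the first set is a nonempty interval with right endpoint $\psi$. By Step 3, the second
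set is an interval.
\begin{itemize}
\item If $\lambda\ge\lambda_2$, the second set is empty, and so is $I_\lambda$.
\item If $\lambda\le\lambda_1$ and $\lambda<\lambda_2$, the second set is nonempty with right
endpoint $\psi$. The same then holds for $I_\lambda$.
\item If $\lambda_1<\lambda<\lambda_2$, the second set is nonempty with right endpoint
$z_1\in(z_0,\psi)$. Since $\lambda_-(z_1)<\lambda_+(z_1)=\lambda$, the interval $I_\lambda$ is also
nonempty with right endpoint $z_1$.
\end{itemize}
In all cases $I_\lambda\subset(z_0,\psi)$, so $g$ increases at first. Outside $I_\lambda$ we have
$g'\ge0$, and the zeros of $g'$ are isolated because $g'$ is analytic and not identically zero.
This gives the three shapes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ascent}}\label{app:ascent}

We keep $z$ as the width parameter. Put
$\mathcal E=(R+\sigma^2)/\psi=(\sigma^2+\rho)/(\psi-g)$. Then
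\begin{equation}\label{eq:Eprime}
(\psi-g)\,\mathcal E'=\rho'+\mathcal Eg' .
\end{equation}
Use the notation \eqref{eq:scaled}, and let $\chi=(z-a)/a=a^{-1}\int t^2\,d\mu>0$. We have
$w=L/(L+\nu)$ and $\rho=(1-w)z/u+w/u'-\eta$. Moreover,
\[
(z/u)'=-\frac\chi u,\qquad (1/u')'=-\frac Au,\qquad aw'=w(1-w)A+\frac{w^2}L .
\]
Together with \eqref{eq:H}, these give
\begin{equation}\label{eq:derivs}
g'=1-w+w^2A-\frac{w^2}L,\qquad
-u\rho'=wA+\chi\Big[(1-w)(1+wA)+\frac{w^2}L\Big].
\end{equation}

\emph{The case $\psi<r$.}
The limit $\gamma\to\infty$ is $z\uparrow\psi$, and $g$, $\rho$ and $\mathcal E$ extend smoothly
to $z=\psi$. At that point $w=1$, $\psi-g=a$, $LA=\lambda/\lambda_1$, $1+\chi=\psi/a$, and
$u\mathcal E=1+(\sigma^2-\eta)u/a$. Substituting in \eqref{eq:derivs},
\begin{equation}\label{eq:endpoint}
aLu\,(\rho'+\mathcal Eg')\big|_{z=\psi}
=\Big(\frac\lambda{\lambda_1}-1\Big)(\sigma^2-\eta)\,u(\psi)-\psi .
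\end{equation}
If $\lambda>\lambda_1$, the right side has the sign of $\sigma^2-\sigma_*^2$. If
$\lambda\le\lambda_1$, it is at most $\eta\,u(\psi)-\psi$, which is negative because
$\psi=Z(u(\psi))>\eta\,u(\psi)$. The claim follows by continuity of $\mathcal E'$.

\emph{The case $\psi\ge r$.}
Let $\sigma>0$. Here $\eta=0$, $a\le1$ and $\mathcal E\ge\sigma^2/\psi$. As $\gamma\to\infty$ we
have $u\to\infty$ and $w\to1$. By \eqref{eq:ae}, $\nu>1$, so $w^2/L=w(1-w)/\nu\le1-w$. Thus
\eqref{eq:derivs} gives
\[
g'\ge w^2A,\qquad -u\rho'\le A+4\chi(1-w).
\]
Furthermore,
\[
\chi(1-w)\le\frac{z-a}b\le\frac{\psi^2}{\lambda u},\qquad
uA\ge2u\int t^2(1-t)\,d\mu=2\int_{s>0}\frac{t^3}s\,d\mu .
\]
The last integral is positive and increasing in $u$. Hence $\chi(1-w)=O(A)$ and
$-\rho'=O(A/u)$. It follows that
$\rho'+\mathcal Eg'\ge A\big(w^2\sigma^2/\psi-O(1/u)\big)>0$ for all large $\gamma$. \qed

\subsection{Proofs of Theorem~\ref{thm:iso} and Proposition~\ref{prop:two}}\label{app:iso}

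\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Put $v=1-z$. Then $u=z/v$ and $a=zv$, so
\[
g=z-\frac{\lambda zv}{\lambda+v^2e},\qquad \rho=1-2z+g,\qquad
\mathcal E+1=\frac{\sigma^2+1+\psi-2z}{\psi-g}.
\]
Thus $R'$ has the sign of
\[
N=(\sigma^2+1+\psi-2z)\,g'-2(\psi-g),\qquad\text{and}\qquad N'=(\sigma^2+v+e)\,g'' .
\]
Direct differentiation gives
\[
g'=\frac{2z\lambda^2+\lambda(v^2e-zv^3)+v^4e^2}{(\lambda+v^2e)^2},\qquad
g''=\frac{2\lambda^2v^3}{(\lambda+v^2e)^3}\,K,
\]
where
\[
K=\frac\lambda{v^3}+\frac{3ze}{v^2}+\frac{4z-1}v-\frac{e^2+ve+zv^2}\lambda,\qquad
K'=\frac{3\lambda}{v^4}+\frac{6ze}{v^3}+\frac{3(e+v)}{v^2}+\frac{3(e+zv)}\lambda>0 .
\]
So $N$ strictly decreases and then strictly increases, where either part may be absent. Hence $N$
has at most two zeros, and the sets $\{N<0\}$ and $\{N\le0\}$ are intervals. This gives the list
of shapes. Finally, $g(0)=0$ and $g'(0)=\psi/(\lambda+\psi)$, so $N(0)$ has the sign of
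$\sigma^2+1-\psi-2\lambda$. This proves (a).

For (b), if $\psi\ge1$, then Theorem~\ref{thm:ascent} gives a final ascent, so infinite width is
not optimal. Let $\psi<1$. The limits of $R$ as $\gamma\to0$ and as $\gamma\to\infty$ are $1$ and
$R_\infty=1-\psi+\sigma^2\psi/(1-\psi)$. So the second condition in (b) says that
$R_\infty\le1$. By \eqref{eq:endpoint}, the third says that $N(\psi)\le0$. Both are necessary for
$R_\infty$ to be the infimum. Conversely, suppose both hold. Then $\{N\le0\}$ is an interval
containing $\psi$, so $R$ never increases after it has started to decrease. Hence
$\inf R=\min\{1,R_\infty\}=R_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Here $\E[\xi\phi(\xi)]=1$ and $\eta=c^2(1-2/\pi)$. First take $c=0$. At $\sigma^2=3/2$ we have
$N(0)=0$ and $K(0)<0$, so $N$ is negative somewhere. Fix $\sigma^2$ slightly above $3/2$, so that
$N(0)>0$ while $N$ is still negative somewhere. By Theorem~\ref{thm:ascent} there is a final
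ascent, so the shape is $\up\dn\up$. Choose $\gamma_1<\gamma_2<\gamma_3<\gamma_4$ with
\[
R(\gamma_1)<R(\gamma_2),\qquad R(\gamma_2)>R(\gamma_3),\qquad R(\gamma_3)<R(\gamma_4).
\]
At fixed $\gamma$, the value $u$ is a simple root of $(\psi-Z(u))(\gamma-Z(u))=\lambda u$. So $R$
is continuous in $\eta$ at $0$, and these inequalities persist for small $c>0$. They give a local
maximum in $(\gamma_1,\gamma_3)$.

For $c>0$, the equation $Z(u)=2$ forces $\eta u>1$. Therefore
\[
\lambda_1=\frac{(\partial_uZ)^3}{-\partial_u^2Z}
=\frac12\Big(\eta(1+u)+\frac1{1+u}\Big)^3>\frac12>\lambda .
\]
By Theorem~\ref{thm:ascent}, $R$ has a final descent. Since $R(\gamma_3)<R(\gamma_4)$, there is a
second local maximum in $(\gamma_3,\infty)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:density}}\label{app:density}

Now $\psi$ and $\gamma$ are fixed, and $\lambda=(\psi-z)(\gamma-z)/u$. This map has a negative
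derivative and sends $(0,\min\{\psi,\gamma,r\})$ onto $(0,\infty)$. In this subsection, primes
denote derivatives in $z$ at fixed $\gamma$.

We have $b'=-1$ and $a'=1-A$. Also $g=z-ab/(a+b)$ and $\rho+\eta=\gamma a/(u(a+b))$.
Differentiating,
\[
g'=2(1-w)+w^2A>0,\qquad \rho'=-\frac{\gamma Aw}{u(a+b)}=-\frac{g'}J .
\]
The identity \eqref{eq:Eprime} holds along this path as well, and it becomes
\[
(\psi-g)^2\,\mathcal E'=g'\,(\sigma^2-S).
\]
So $\partial_\lambda R$ has the sign of $S-\sigma^2$. Furthermore,
\[
S'=-\frac{g'}J-\frac{(\psi-g)J'}{J^2}-\rho'=-\frac{(\psi-g)J'}{J^2}.
\]
To show that $S$ increases with $\lambda$, it is therefore enough to show that $J'>0$.

Put $x=a/b>0$, so that $\gamma J=ub+2ua(1+x)/A$. We have $au'=u$ and $ax'=x(1-A+x)$.
Lemma~\ref{lem:moments} gives $aA'/A=1+3\delta-2A$. Writing $m_1=A/2$, we obtain
\[
\frac{m_1\gamma}u\,J'=m_1\Big(\frac1x-1\Big)+(1+x)(1+A-3\delta)+x(1-A+x).
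\]
Since $\delta\le m_1$, we have $1+A-3\delta\ge1-m_1$. Hence
\[
\frac{m_1\gamma}u\,J'\ge(1-m_1)(1+x)^2+m_1\,\frac{(1+x)(1-x)^2}x>0,
\]
because $0<m_1<1$.

As $\lambda\to\infty$, we have $u\to0$ and $g\to0$, while $\rho$ and
$a/A=a^2/\big(2\int t^2(1-t)\,d\mu\big)$ stay bounded. So $J\to0$ and $S\to\infty$.

Finally, as $\alpha$ increases from $0$ to $1$, the penalty $\lambda/\alpha$ decreases from
$\infty$ to $\lambda$. The derivative of the risk in $\alpha$ has the sign of
$\sigma^2-S(\lambda/\alpha)$, which is strictly increasing in $\alpha$ and negative for small
$\alpha$. This gives the two shapes and the location of the minimum. \qed

\end{document}
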